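# The Oracle Complexity of Quasiconvex Minimization with a Sharp Minimum and Inexact Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained minimization of a Lipschitz quasiconvex function on $\mathbb R^n$ with a unique sharp minimum and condition number $\kappa$, when values and subgradients carry additive errors. For $\kappa<\sqrt2$ and sufficiently small errors, a randomized subgradient method converges linearly at a rate independent of $n$. For $\kappa>\sqrt2$ and large $n$, arbitrarily small errors force every randomized method to make exponentially many oracle calls, even on functions whose only stationary point is the minimizer. For polynomially small errors we find the exact base of this exponential: it is $\big(1+\frac14(\sqrt{\kappa^2-1}-1)^2\big)^{1/2}$.

## 1. Introduction

We consider the problem
$$f(x)\to\min_{x\in\mathbb R^n},\qquad n\ge2,\tag{1}$$
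where $f$ is quasiconvex, that is, has convex sublevel sets. We assume that $f$ is $M$-Lipschitz in the Euclidean norm and has a sharp minimum at a point $x_*$:
$$f(x)-f^*\ge\alpha\|x-x_*\|\quad\forall x\in\mathbb R^n,\qquad f^*=f(x_*).\tag{2}$$
The condition number is $\kappa=M/\alpha\ge1$. We are given $M$, $\alpha$, $R$ and a point $x_0$ with $\|x_0-x_*\|\le R$. An *$\varepsilon$-solution* is a point with $f(x)-f^*\le\varepsilon$. Throughout, $0<\varepsilon\le\alpha R/4$.

For convex $f$, Polyak's subgradient method [1] finds an $\varepsilon$-solution in $O(\kappa^2\ln(MR/\varepsilon))$ steps. Its rate is optimal among subgradient-span methods in high dimension [2]. Building on Nesterov's analysis of normalized steps [3], Stonyakin, Ablaev and Baran [4, Theorem 4.3] obtained the same rate for quasiconvex $f$ whose subgradients do not vanish away from the minimum. They treated an inexact value of $f^*$, and proposed studying errors in the function values and subgradients as well. We take up this question.

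Let $\partial f$ be the Clarke subdifferential. A *$(\delta,\Delta)$-oracle* is a measurable map $x\mapsto(\tilde f(x),\tilde g(x))$ such that
$$|\tilde f(x)-f(x)|\le\Delta,\qquad \operatorname{dist}(\tilde g(x),\partial f(x))\le\delta\quad\forall x,$$
and $\|\tilde g(x)-\nabla f(x)\|\le\delta$ for almost all $x$. We count only oracle calls.

For convex functions with a sharp minimum, small errors of this kind are harmless for every $\kappa$ (see [5]), because $\langle\tilde g(x),x-x_*\rangle\ge(\alpha-\delta)\|x-x_*\|$. The gradient of a quasiconvex function, however, can be so small that an additive error erases its direction. The closest earlier results avoid this difficulty by assumption. Hu, Yang and Sim [6] add the error to an already normalized vector, and Hazan, Levy and Shalev-Shwartz [7] require the sampled functions themselves to be locally quasiconvex.

We show that the complexity of (1) under additive errors is governed by
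$$w(\kappa)=\tfrac12\big(\sqrt{\kappa^2-1}-1\big)_+,\qquad b(\kappa)=\sqrt{1+w(\kappa)^2},\tag{3}$$
where $t_+=\max\{t,0\}$. Note that $b(\kappa)=1$ exactly when $\kappa\le\sqrt2$. The results occupy three sections.

- **Section 2.** For $\kappa<\sqrt2$, a randomized Polyak-type method needs $O((\sqrt2-\kappa)^{-3}\ln(MR/\varepsilon))$ calls on average, in every dimension. It requires $f^*$ to within $\Delta$, and $\delta/M$ and $\Delta/\varepsilon$ below constants depending only on $\kappa$ (Theorem 2.1).
- **Section 3.** If $b(\kappa)^{n-1}\ge50$, every randomized method needs $b(\kappa)^n\ln(MR/\varepsilon)$ calls, up to a factor polynomial in $n$ and $\kappa$. This holds for all $\delta,\Delta>0$, with $f^*$ known, on functions to which the exact method of [4] applies (Theorem 3.1).
- **Section 4.** For every $\kappa$, there is a method that makes at most $b(\kappa)^n\ln(MR/\varepsilon)$ calls on average, again up to a polynomial factor, provided $\delta/M$ and $\Delta/\varepsilon$ are polynomially small in $n\kappa$. It does not use $f^*$ (Theorem 4.2 and Corollary 4.3). Its main ingredient is a geometric inequality for probability measures (Theorem 4.1).

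We write $F=f-f^*$ and denote closed balls by $B(x,r)$. In all proofs we divide $f,\alpha,\varepsilon,\delta,\Delta$ by $M$, so that $M=1$ and
$$\|x-x_*\|/\kappa\le F(x)\le\|x-x_*\|.$$
Direct calculation gives
$$1+(1+2w(\kappa))^2=\max\{\kappa^2,2\},\qquad 0\le(\ln b)'(\kappa)\le\tfrac12.\tag{4}$$

We need two auxiliary facts. The first is an inexact form of [3, Lemma 3.2.1].

**Lemma 1.1.** *Let $M=1$. For almost every $x$ with $\tilde g(x)\ne0$, the vector $a=\tilde g(x)/\|\tilde g(x)\|$ satisfies*
$$\langle a,x-x_*\rangle\ge F(x)-\frac{2\delta\|x-x_*\|}{\|\tilde g(x)\|}.$$

*Proof.* The ball $B(x_*,F(x))$ lies in the convex set $\{f\le f(x)\}$. If $f$ is differentiable at $x$, then $\langle\nabla f(x),z-x\rangle\le0$ for all $z$ in this ball. Hence $\langle\nabla f(x),x-x_*\rangle\ge\|\nabla f(x)\|F(x)$. Replacing $\nabla f(x)$ by $\tilde g(x)$ changes each side by at most $\delta\|x-x_*\|$. ∎

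The second fact lets us find a large gradient by sampling on a segment. This device is familiar from nonsmooth nonconvex optimization [8].

**Lemma 1.2.** *Let $\varphi$ be $L$-Lipschitz on $[0,1]$, with $\varphi(0)\le c$ and $\varphi(1)\ge c+d$, where $d>0$. Then the set $E=\{\varphi\ge c,\ \varphi'\ge d/2\}$ has measure at least $d/(2L)$.*

*Proof.* Let $\theta_0$ be the last point at which $\varphi=c$. Then $d\le\int_{\theta_0}^1\varphi'\le L|E|+d/2$. ∎

## 2. A randomized subgradient method with a dimension-free linear rate for $\kappa<\sqrt2$

Suppose that $\chi:=\sqrt2/\kappa-1>0$ and that we know a number $\bar f$ with $|\bar f-f^*|\le\Delta$. The gradient at the current point may be lost in the error. We therefore take the gradient at a random nearby point, and use it only when both its norm and the function value are large enough.

**Algorithm 1.** For $k=0,1,\dots$:

1. Put $t_k=(\tilde f(x_k)-\bar f)/M$. If $Mt_k\le\varepsilon/2$, return $x_k$.
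2. Draw $u$ uniformly from the unit sphere and, independently, $\theta$ uniformly from $[0,1]$. Put $y_k=x_k+\theta t_ku$.
3. If $\tilde f(y_k)-\bar f\ge(1+\chi/4)Mt_k$ and $\|\tilde g(y_k)\|\ge\chi M/5$, put
$$x_{k+1}=x_k-\frac{\chi t_k}{8}\,\frac{\tilde g(y_k)}{\|\tilde g(y_k)\|}.$$
Otherwise put $x_{k+1}=x_k$.

**Theorem 2.1.** *Let $\kappa<\sqrt2$, $\delta\le\chi^2M/400$, $\Delta\le\chi\varepsilon/64$ and $|\bar f-f^*|\le\Delta$. Then Algorithm 1 almost surely returns an $\varepsilon$-solution. Its expected number of oracle calls is at most*
$$5000\,\chi^{-3}\ln(4MR/\varepsilon).$$

*Proof.* A returned point satisfies $F\le\varepsilon/2+2\Delta\le\varepsilon$. Consider an iteration at which the method does not stop, and write $t=t_k$, $r=\|x_k-x_*\|$. Then $2\Delta\le\chi t/16$, so
$$|F(x_k)-t|\le\chi t/16,\qquad (1-\chi/16)\,t\le r\le 3t/2.$$

We first bound the probability of a move. With probability at least $1/2$ we have $\langle u,x_k-x_*\rangle\ge0$. For such $u$,
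$$F(x_k+tu)\ge\frac{\sqrt{r^2+t^2}}{\kappa}\ge(1+\chi)(1-\chi/16)\,t\ge(1+7\chi/8)\,t.$$
Apply Lemma 1.2 to $\varphi(\theta)=F(x_k+\theta tu)$ with $L=t$, $c=(1+3\chi/8)t$ and $d=\chi t/2$. The point $y_k$ has a density, so almost surely $f$ is differentiable there and $\|\tilde g(y_k)-\nabla f(y_k)\|\le\delta$. Thus, with probability at least $\chi/8$,
$$F(y_k)\ge(1+3\chi/8)t,\qquad\|\nabla f(y_k)\|\ge\chi/4.$$
In that case both tests in step 3 are passed.

Now suppose the tests are passed, and let $a=\tilde g(y_k)/\|\tilde g(y_k)\|$. Then $F(y_k)\ge(1+3\chi/16)t$ and $\|y_k-x_*\|\le5t/2$. By Lemma 1.1, almost surely
$$\langle a,x_k-x_*\rangle\ge F(y_k)-\frac{25\delta t}{\chi}-t\ge\frac{\chi t}{8}.$$
Therefore
$$\|x_{k+1}-x_*\|^2\le r^2-(\chi t/8)^2\le(1-\chi^2/144)\,r^2.$$

Until the method stops, $r>\varepsilon/4$. Hence it makes at most $1+288\chi^{-2}\ln(4R/\varepsilon)$ moves. Each move takes at most $8/\chi$ iterations on average, and each iteration makes at most two calls. ∎

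**Remark 2.2.** A dimension-free bound requires randomization whenever $\kappa>1$ and $\delta,\Delta>0$. Take $M=1$ and $x_0=0$, and answer every query $x$ of a deterministic method by $(\sqrt{\|x\|^2+R^2},\,0)$. After at most $n-2$ calls, choose $x_*$ of norm $R$ orthogonal to all the queries and to the output.

Let $f(x)=\psi(\|x-x_*\|)$ with $\psi(0)=0$. Take $\psi'=\min\{\delta,1\}$ on short intervals around the distances from $x_*$ to the queries, and $\psi'=1$ elsewhere. If the intervals are short enough, then $\psi(r)\ge\max\{r/\kappa,\,r-\Delta\}$. All the answers are then admissible, while the output has error at least $\alpha R$.

## 3. An exponential lower bound for problems with $\kappa>\sqrt2$

We now show that the restriction on $\kappa$ in Theorem 2.1 comes from the problem itself. We conceal the minimizer in a small spherical cap, as in lower bounds for approximately convex functions [9]. The task is to do so with the least possible condition number.

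**Theorem 3.1.** *Let $b(\kappa)^{n-1}\ge50$, and let $\delta,\Delta>0$ be arbitrary. Consider a randomized method that makes at most*
$$N\le\frac{b(\kappa)^{n-1}}{100}\cdot\frac{\ln(\alpha R/(2\varepsilon))}{\ln(10n\kappa)}\tag{5}$$
*oracle calls. There are a problem (1)–(2) and a $(\delta,\Delta)$-oracle for which the method returns an $\varepsilon$-solution with probability at most $1/4$. Moreover, $f^*=0$ and $0\notin\partial f(x)$ for all $x\ne x_*$.*

*Proof.* We first construct a function with flat regions that is hard even for an exact oracle. In the last step we give these regions a small slope.

*Step 1: the construction.* Put
$$\eta=\frac1{5n},\qquad u=w(\kappa-5\eta),\qquad h=1+2\eta,\qquad \ell=\sqrt{u^2+h^2},\qquad s=\frac u\ell.$$
By (4) and the hypothesis, $\kappa-5\eta>\sqrt2$. Hence
$$u>0,\qquad\sqrt{1+(1+2u)^2}=\kappa-5\eta,\qquad\ell\le\kappa.$$
Let $t_j=\frac{R}{2\kappa}(10n\kappa)^{-j}$ for $j\ge0$, so that $2\kappa t_{j+1}=\eta t_j$, and let $t_{-1}=+\infty$. Let $J$ be the first index with $t_J\le\varepsilon$. Then $J\ge1$, and $J$ is at least the ratio of logarithms in (5).

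Draw independent uniform unit vectors $v_0,\dots,v_{J-1}$ and put
$$y_0=x_0,\qquad y_{j+1}=y_j+\ell t_jv_j,\qquad x_*=y_J.$$
Then $\|x_*-y_j\|\le2\kappa t_j$. In particular, $\|x_*-x_0\|\le R$. Define
$$e_j(x)=\|x-y_j\|-2\kappa t_j,\qquad W_j(z)=\max\{\langle a,z\rangle:\ \|a\|=1,\ |\langle a,v_j\rangle|\le s\}.$$
Put $c_J(x)=\|x-x_*\|$ and, for $j<J$,
$$c_j(x)=\max\Big\{e_j(x),\ \frac{e_{j+1}(x)}{\kappa-2\eta},\ W_j(x-y_j)-(u+2\eta)t_j\Big\}.$$
The functions $c_j$ are convex and $1$-Lipschitz. Since $W_j(x-y_j)\le ut_j+\|x-y_{j+1}\|$, we have $c_j(x_*)\le0$. The same bound, with a direct check of the other two terms, gives
$$c_{j+1}(x)\le t_j\ \Longrightarrow\ \|x-y_{j+1}\|\le(1+\eta)t_j\ \Longrightarrow\ c_j(x)\le(1-\eta)t_j.\tag{6}$$
Thus the convex sets $I_j=\{c_j\le t_{j-1}\}$ and $O_j=\{c_j\le t_j\}$ are nested:
$$\mathbb R^n=I_0\supset O_0\supset I_1\supset\dots\supset O_{J-1}\supset I_J.$$

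Set
$$f(x)=\min\{c_J(x),t_{J-1}\}+\sum_{j<J}\big(\min\{c_j(x),t_{j-1}\}-t_j\big)_+ .$$
Then $f=c_j$ on $I_j\setminus O_j$, $f=t_j$ on $O_j\setminus I_{j+1}$, and $f=c_J$ on $I_J$. Every nonempty sublevel set of $f$ is a sublevel set of some $c_j$, so $f$ is quasiconvex. It is Lipschitz with $\|\nabla f\|\le1$ almost everywhere, so it is $1$-Lipschitz.

On $I_j\setminus I_{j+1}$ we have $f=\max\{c_j,t_j\}$, and therefore
$$\|x-x_*\|\le e_{j+1}(x)+2\eta t_j\le(\kappa-2\eta)f(x)+2\eta f(x)=\kappa f(x).$$
On $I_J$ this inequality is immediate. Hence (2) holds with $f^*=0$.

The oracle returns $f(x)$ and the element of $\partial f(x)$ of least norm. Off the boundaries of the sets $I_j$ and $O_j$, the function $f$ is locally convex. So this element equals $\nabla f(x)$ almost everywhere.

*Step 2: what a query reveals.* Say that $x$ *exposes* an index $j<J$ if $x\ne y_j$ and $|\langle x-y_j,v_j\rangle|\ge s\|x-y_j\|$. Suppose that $x$ does not expose $j$, and write $\|x-y_j\|=\rho t_j$. Then $W_j(x-y_j)=\rho t_j$ and
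$$(\rho-u)^2+h^2\le\|x-y_{j+1}\|^2/t_j^2\le(\rho+u)^2+h^2.$$
By the left inequality and (6), $x\notin I_{j+1}$. In particular, $f(x)\ge t_j>\varepsilon$.

Put $\rho_0=1+u+2\eta$. Since $\sqrt{(\rho_0+u)^2+h^2}\le\kappa-5\eta+2\sqrt2\,\eta\le\kappa-2\eta$, the right inequality gives
$$e_{j+1}(x)/t_j\le\kappa-3\eta+(\rho-\rho_0)_+ .$$
Also $2\kappa\ge u+2\eta$. It follows that
$$\max\{c_j(x),t_j\}=\hat c_j(x):=\max\{t_j,\ \|x-y_j\|-(u+2\eta)t_j\}.$$
This identity holds in a whole neighbourhood of $x$. For $x\ne y_j$, this is because not exposing $j$ is an open condition. For $x=y_j$, it is because $c_j(y_j)<t_j$. Consequently, near $x$,
$$f=\min\{\hat c_j,t_{j-1}\}+\sum_{i<j}\big(\min\{c_i,t_{i-1}\}-t_i\big)_+ .\tag{7}$$
The right side depends only on $v_0,\dots,v_{j-1}$, and hence so does the answer at $x$.

*Step 3: counting the calls.* The area of a minor spherical cap is at most that of a hemisphere with the same base. Thus, given $v_0,\dots,v_{j-1}$, a fixed point exposes $j$ with probability at most
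$$(1-s^2)^{(n-1)/2}=(h/\ell)^{n-1}\le p:=3\,b(\kappa)^{1-n}\le1/16.$$
Here we used $h\le e^{2/(5n)}$ and $\ell\ge b(\kappa-1/n)\ge e^{-1/(2n)}b(\kappa)$.

Fix the internal randomness of the method, and let it query its output repeatedly after it stops. Stage $0$ starts with the first query. Stage $j$ ends with its first query that exposes $j$, and the same query starts stage $j+1$.

By (7) and induction, the queries of stage $j$ form an initial segment of a sequence determined by $v_0,\dots,v_{j-1}$. Call a stage *short* if it ends after fewer than $1/(16p)$ non-exposing queries. Each stage is short with probability at most $\lceil1/(16p)\rceil\,p\le1/8$. By Markov's inequality, the probability that at least $J/2$ stages are short is at most $1/4$.

An $\varepsilon$-solution exposes every index. So if the method succeeds, all $J$ stages end, with at most $N$ non-exposing queries in total. By (5), $N<J/(32p)$, so more than half of the stages are short. The probability of success is therefore at most $1/4$. Averaging over the randomness of the method, we can fix $v_0,\dots,v_{J-1}$ for which this remains true.

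*Step 4: removing the stationary points.* For $j<J$ put
$$A_j=(c_{j+1}-t_j)_+,\qquad E_j=(t_j-c_j)_+,\qquad\pi_j=\frac{A_j}{A_j+E_j}.$$
The denominator is positive by (6). The function $\pi_j$ vanishes on $I_{j+1}$ and equals $1$ outside the compact set $O_j$, so it is Lipschitz. For $0\le\theta<1$ the set
$$\{\pi_j\le\theta\}=\{x\in O_j:\ (1-\theta)A_j(x)+\theta(c_j(x)-t_j)\le0\}$$
is convex.

Let $f_\gamma=f+\gamma\sum_{j<J}\pi_j$ with $\gamma>0$. Each sublevel set of $f_\gamma$ is one of these sets or a sublevel set of some $c_j$. Hence $f_\gamma$ is quasiconvex. It satisfies (2), because $f_\gamma\ge f$ and $f_\gamma(x_*)=0$. The function $\pi_j$ varies only where $f$ is constant, so $f_\gamma$ is $1$-Lipschitz for small $\gamma$.

Convexity and $c_i(x_*)\le0$ give $\langle\nabla c_i(x),x-x_*\rangle\ge c_i(x)$. Almost everywhere on $O_j\setminus I_{j+1}$ we therefore have
$$\langle\nabla\pi_j,x-x_*\rangle\ge\frac{E_jc_{j+1}+A_jc_j}{(A_j+E_j)^2}=\frac{t_j}{A_j+E_j}.$$
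Almost everywhere outside these regions, $\langle\nabla f_\gamma,x-x_*\rangle\ge f(x)$. Both lower bounds are locally bounded away from zero on $\mathbb R^n\setminus\{x_*\}$. Thus $0\notin\partial f_\gamma(x)$ for $x\neq x_*$.

Finally, for small $\gamma$ the difference $f_\gamma-f$ is at most $\Delta$ and is $\delta$-Lipschitz. The oracle of Step 1 is then a $(\delta,\Delta)$-oracle for $f_\gamma$. Every $\varepsilon$-solution for $f_\gamma$ is an $\varepsilon$-solution for $f$, so $f_\gamma$ is the required function. ∎

**Remark 3.2.** With an exact oracle, the method of [4, Theorem 4.3] minimizes each function $f_\gamma$ in $O(\kappa^2\ln(MR/\varepsilon))$ calls. The exponential cost in Theorem 3.1 is thus caused by the errors alone. If stationary points are allowed, Steps 1–3 give the same lower bound for $\delta=\Delta=0$.

## 4. A localization method with the optimal exponential rate for an arbitrary condition number

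To match Theorem 3.1, we maintain a set containing $x_*$ and reduce its volume, as in the centre of gravity method and its extension to centerpoints [10]. Suppose the current error is about $1$. A query $q$ can help in three ways:

- If $F(q)$ is not below $1$, the unit ball around $q$ is excluded.
- If $F(q)$ is not above $1$, the complement of $B(q,\kappa)$ is excluded.
- If $F(q)$ is noticeably above $1$, Lemmas 1.1 and 1.2 exclude a half-space.

We need a query that removes a fraction of about $b(\kappa)^{-n}$ of the volume, whatever the answer. The localization set is not convex, so we work with general measures.

For a compactly supported probability measure $\mu$ and $0<p\le1$, let $Z_p(\mu)$ be the set of means of the probability measures $\nu\le\mu/p$. This compact convex set is the zonoid trimmed region of Koshevoy and Mosler [11]. The next theorem says that $Z_p(\mu)$ is wide when $\mu$ has no heavy unit ball. It resembles Sudakov's minoration, but we cannot afford to lose a constant factor in the width. The differential argument was suggested by the relation between information and mean square error in [12].

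**Theorem 4.1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $n\ge2$, $w\ge0$, $b=\sqrt{1+w^2}$ and*
$$p=c\,n^{-30}b^{-n}.\tag{8}$$
*If a compactly supported probability measure $\mu$ on $\mathbb R^n$ gives mass at most $p$ to every unit ball, then $\operatorname{diam}Z_p(\mu)\ge2w$.*

*Proof.* We use Rogers' theorem [13]: a ball of radius $r\ge1$ in $\mathbb R^n$ can be covered by at most $Cn^{5/2}r^n$ unit balls, where $C$ is absolute.

Let $\operatorname{Var}\rho$ denote the trace of the covariance matrix of a probability measure $\rho$. If $\operatorname{Var}\rho\le m$, Markov's inequality gives mass at least $1/(n+1)$ to a ball of radius $\sqrt{m(1+1/n)}$. Hence, for an absolute $c_1>0$,
$$m\ge1,\ \operatorname{Var}\rho\le m\ \Longrightarrow\ \text{some unit ball has $\rho$-mass at least }c_1n^{-7/2}m^{-n/2}.\tag{9}$$

Suppose that $\operatorname{diam}Z_p(\mu)<2w$.

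If $n<250$, take $c$ so small that $p\le1/(4n)$. The upper and lower $p$-quantiles of each coordinate differ by at most $2w$. So a cube of side $2w$ has mass at least $1-2np\ge1/2$. This cube is covered by $C'b^n$ unit balls, with $C'$ absolute. For small $c$ this contradicts the hypothesis.

From now on $n\ge250$. Put
$$b_1=b\,n^{20/n},\qquad\tau=b_1/n^3,\qquad s_1=n\ln\min\{b_1,n\},\qquad m(s)=b_1^2e^{-2s/n}.$$
Then $s_1\ge1$, $p\le e^{-s_1}$, $\tau(s_1+1)\le b_1/n$, and $m(s)\ge1$ for $s\le s_1$.

*Step 1: a smoothed support function.* Let $P(u)=\ln(1+e^u)$ and $S=P'$, so that $0<S<1$ and $0<S'\le1/4$. For $a\in\mathbb R^n$ and $s>0$ define
$$H(a,s)=\min_{Q\in\mathbb R}\Big\{Q+\tau e^s\int P\Big(\frac{\langle a,z\rangle-Q}{\tau}\Big)\,d\mu(z)\Big\}.$$
This is a smoothing of the Rockafellar–Uryasev formula [14] for the mean of an upper tail.

Write $u=(\langle a,z\rangle-Q)/\tau$. The minimizer $Q=Q(a,s)$ is the unique solution of $e^s\int S(u)\,d\mu=1$, and it is smooth in $(a,s)$. At this minimizer put
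$$\nu=e^sS(u)\,\mu,\qquad\lambda=\frac{e^s}{\tau}\int S'(u)\,d\mu,\qquad\rho=\frac{e^sS'(u)}{\tau\lambda}\,\mu,\qquad V=\operatorname{Var}\rho.$$
Both $\nu$ and $\rho$ are probability measures, and $\nu\le e^s\mu$. Differentiation gives
$$\nabla_aH=\int z\,d\nu,\quad\nabla_aQ=\int z\,d\rho,\quad\operatorname{tr}\nabla_a^2H=\lambda V,\quad\partial_sQ=\frac1\lambda,\quad\partial_sH=H-Q>0.\tag{10}$$

The quantity $P(u)-uS(u)$ is the binary entropy of $S(u)$, and $\int S(u)\,d\mu=e^{-s}$. By concavity of the entropy,
$$0\le H-\langle a,\nabla_aH\rangle=\tau e^s\int\big(P(u)-uS(u)\big)\,d\mu\le\tau(s+1).\tag{11}$$
At $a=0$ we have $S(u)\equiv e^{-s}$, so $H(0,s)\ge\tau s$.

Now let $a$ be Gaussian with mean zero and covariance $I/n$. Put $\bar H(s)=\mathbb EH$ and $\bar Q(s)=\mathbb EQ$. These are finite, since $H$ and $Q$ are Lipschitz in $a$. By (10) and Tonelli's theorem, they are absolutely continuous on $[1,s_1]$, and almost everywhere
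$$\bar Q'=\mathbb E(1/\lambda),\qquad\bar H'=\bar H-\bar Q>0.$$
Gaussian integration by parts and (11) give
$$\mathbb E(\lambda V)=n\,\mathbb E\langle a,\nabla_aH\rangle\le n\bar H.\tag{12}$$

For $1\le s\le s_1$ the point $\nabla_aH$ lies in $Z_p(\mu)$. Pairing $a$ with $-a$ gives $\mathbb E\langle a,\nabla_aH\rangle\le w\,\mathbb E\|a\|\le w$. Also $\bar H(s)\ge H(0,s)$, because $H$ is convex in $a$. Thus
$$\tau\le\bar H(s)\le w+b_1/n\le2b_1\qquad(1\le s\le s_1).\tag{13}$$

*Step 2: a differential inequality.* We claim that, almost everywhere on $[1,s_1]$,
$$\bar Q'(s)\ge\Big(1-\frac1n\Big)^2\frac{m(s)}{n\bar H(s)}.\tag{14}$$
Put $K=b_1^2/\tau$. If $\bar Q'\ge K/n$, then (14) follows from (13).

Otherwise, Markov's inequality gives $1/\lambda\le K$ with probability at least $1-1/n$. On this event $\rho\le e^sn^6\mu$. Every unit ball then has $\rho$-mass at most
$$e^sn^6p=c\,n^{-4}m(s)^{-n/2}.$$
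For $c<c_1$, (9) forces $V>m(s)$. By the Cauchy–Schwarz inequality and (12),
$$(1-1/n)^2m(s)\le\big(\mathbb E\sqrt V\big)^2\le\mathbb E(\lambda V)\,\mathbb E(1/\lambda)\le n\bar H\bar Q'.$$
This proves (14).

*Step 3: integration.* Multiply (14) by $2\bar Q_+$ and use $\bar Q_+/\bar H\ge1-\bar H'/\bar H$:
$$(\bar Q_+^2)'\ge\Big(1-\frac1n\Big)^2\,\frac{2m(s)}{n}\,\big(1-(\ln\bar H)'\big).$$
Integrate over $[1,s_1]$, using $\bar H\ge\bar Q_+$, $m\le b_1^2$, $\bar H'>0$ and (13):
$$\Big(w+\frac{b_1}n\Big)^2\ge\Big(1-\frac1n\Big)^2\Big[b_1^2e^{-2/n}-\max\Big\{1,\frac{b_1^2}{n^2}\Big\}-\frac{2b_1^2}{n}\ln(2n^3)\Big].$$
The left side is at most $w^2+3b_1^2/n$. The right side is at least $b_1^2-1-b_1^2\big(5+2\ln(2n^3)\big)/n$. With $\xi=20\ln n/n\le1/2$, we obtain
$$b^2\ge b_1^2(1-\xi)=b^2e^{2\xi}(1-\xi)>b^2,$$
a contradiction. ∎

We now describe the method. Fix $0<\sigma\le1/20$ and put $T_k=(1-\sigma)^kMR$. Phase $k$ turns a point with $F\le T_k$ into a point with $F\le T_{k+1}$. We start from $x_0$ and run phases while $T_k>\varepsilon$.

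Rescaling $x$ and $f$, we describe one phase for $M=T_k=1$. Put
$$r=1-5\sigma,\qquad\kappa_1=(1+6\sigma)\kappa,\qquad w=w\big((1+20\sigma)\kappa\big),\qquad p'=\frac{\sigma p}{5\kappa},$$
where $p$ is given by (8) for this $w$.

**Algorithm 2 (one phase).** The input is a point $y$ with $F(y)\le1$. Write $D(x)=\tilde f(x)-\tilde f(y)$ and set $G=B(y,2\kappa)$. While $\operatorname{vol}G\ge\operatorname{vol}B(0,\sigma)$, let $\mu$ be uniform on $G$ and do the following.

1. If some ball $B(q,r)$ has $\mu$-mass at least $p'/2$, query $q$. If $D(q)\le-2\sigma$, return $q$. Otherwise remove $B(q,r)$ from $G$.
2. If there is no such ball, choose $z_1,z_2\in Z_p(\mu)$ and a unit vector $v$ with $\langle v,z_1-z_2\rangle\ge2wr$. Query $q=z_1+(r-2\sigma)v$.
   - (a) If $D(q)\le4\sigma$, intersect $G$ with $B(q,\kappa_1)$.
   - (b) Otherwise, query independent points $x=y+\theta(q-y)+\zeta$, with $(\theta,\zeta)$ uniform on $[0,1]\times B(0,\sigma)$, until
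   $$D(x)\ge0\quad\text{and}\quad\langle\tilde g(x),q-y\rangle\ge\sigma/4.$$
   Put $a=\tilde g(x)/\|\tilde g(x)\|$ and intersect $G$ with $\{z:\langle a,q-z\rangle\ge r\}$.

If the loop ends, return $y$.

The choice in step 2 is possible by Theorem 4.1, applied with $r$ as the unit of length.

**Theorem 4.2.** *Let $\kappa\ge1$, $0<\sigma\le1/20$, $\delta\le M\sigma^2/(120\kappa^2)$ and $\Delta\le\sigma\varepsilon/2$. Then the method almost surely returns an $\varepsilon$-solution. Its expected number of oracle calls is at most*
$$C\,n^{31}\,\frac{\kappa^2}{\sigma^{3}}\,\ln\frac{2\kappa}{\sigma}\cdot b\big((1+20\sigma)\kappa\big)^n\,\ln\frac{MR}{\varepsilon},$$
*where $C$ is an absolute constant.*

*Proof.* In the units of any phase that is run, $\Delta\le\sigma/2$. Hence
$$|D(x)-(F(x)-F(y))|\le\sigma.$$
In step 2 we also have $\|q-y\|\le3\kappa$, since $z_1\in B(y,2\kappa)$.

*Step 1: correctness.* A point returned in step 1 has $F(q)\le F(y)-\sigma\le1-\sigma$. It remains to show that $y$ is not returned when $F(y)>1-\sigma$. We check that in this case $G$ always contains $B(x_*,\sigma)$. This is true initially, since $\|y-x_*\|\le\kappa$.

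When a ball is removed in step 1, $\|q-x_*\|\ge F(q)>1-4\sigma=r+\sigma$.

In step 2(a), $F(q)\le1+5\sigma$, so $\|q-x_*\|+\sigma\le\kappa_1$.

In step 2(b), the accepted point satisfies
$$F(x)\ge1-2\sigma,\qquad\|\tilde g(x)\|\ge\frac{\sigma}{12\kappa},\qquad\|x-x_*\|\le5\kappa.$$
By Lemma 1.1, almost surely $\langle a,x-x_*\rangle\ge1-2\sigma-120\kappa^2\delta/\sigma\ge1-3\sigma$. Moreover,
$$\langle a,q-x\rangle=(1-\theta)\langle a,q-y\rangle-\langle a,\zeta\rangle\ge-\sigma.$$
Thus $\langle a,q-x_*\rangle\ge r+\sigma$. In all three cases $B(x_*,\sigma)$ is retained.

*Step 2: every update removes $\mu$-mass at least $p'/2$.* For step 1 this holds by construction.

Let $z_0\in Z_p(\mu)$ be the mean of $\nu\le\mu/p$, and let $e$ be a unit vector. The function $4\kappa-\langle e,z-z_0\rangle$ is nonnegative on $G$ and has $\nu$-mean $4\kappa$. Markov's inequality gives
$$\mu\{z:\langle e,z-z_0\rangle\ge-\sigma\}\ge\frac{p\sigma}{4\kappa+\sigma}\ge p'.\tag{15}$$

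In step 2(b), apply (15) with $z_0=z_1$ and $e=a$. All points of this half-space satisfy $\langle a,q-z\rangle\le r-\sigma$, so they are removed.

In step 2(a), apply (15) with $z_0=z_2$ and $e=-v$. All points of this half-space satisfy
$$\langle v,q-z\rangle\ge d:=(1+2w)r-3\sigma>0.$$
By (4) and $\sigma\le1/20$,
$$\sqrt{d^2+r^2}\ge r(1+20\sigma)\kappa-3\sigma\ge(1+9\sigma)\kappa-3\sigma\ge\kappa_1.$$
If a point $z$ of the half-space is retained, then $\|z-q\|\le\kappa_1$, and so
$$\|z-(q-dv)\|^2\le\kappa_1^2-d^2\le r^2.$$
The retained part of the half-space thus lies in one ball of radius $r$. Such a ball has mass less than $p'/2$, because step 1 did not apply. Hence mass at least $p'/2$ is removed.

It follows that a phase makes at most $1+(2n/p')\ln(2\kappa/\sigma)$ passes through the loop.

*Step 3: the cost of a pass.* In step 2(b) we have $F(q)>F(y)+3\sigma$. For fixed $\zeta$, the function $\varphi(\theta)=F(y+\theta(q-y)+\zeta)$ is $3\kappa$-Lipschitz, with
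$$\varphi(0)\le F(y)+\sigma,\qquad\varphi(1)\ge F(y)+2\sigma.$$
The sample $x$ has a density. By Lemma 1.2, with probability at least $\sigma/(6\kappa)$ it satisfies
$$F(x)\ge F(y)+\sigma,\qquad\langle\nabla f(x),q-y\rangle\ge\sigma/2.$$
Such a sample is almost surely accepted, since $3\kappa\delta\le\sigma/4$. A pass therefore costs at most $1+6\kappa/\sigma$ calls on average.

There are at most $\lceil\sigma^{-1}\ln(MR/\varepsilon)\rceil$ phases. Multiplying the three estimates and substituting (8) proves the theorem. ∎

Let $\mathcal N$ be the least $N$ such that some randomized method with at most $N$ calls returns an $\varepsilon$-solution with probability at least $2/3$, for every problem (1)–(2) and every $(\delta,\Delta)$-oracle.

**Corollary 4.3.** *Let*
$$0<\delta\le\frac{M}{48000\,n^2\kappa^4},\qquad0<\Delta\le\frac{\varepsilon}{40\,n\kappa}.\tag{16}$$
*Then, for an absolute constant $C$,*
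$$\frac{b(\kappa)^{n-1}}{100\ln(10n\kappa)}\,\ln\frac{\alpha R}{2\varepsilon}\ \le\ \mathcal N\ \le\ C\,n^{35}\kappa^6\,b(\kappa)^n\ln\frac{MR}{\varepsilon},$$
*where the lower bound requires $b(\kappa)^{n-1}\ge50$. In particular, for fixed $\kappa$ and $\alpha R/\varepsilon$, and any errors satisfying (16),*
$$\lim_{n\to\infty}\mathcal N^{1/n}=\sqrt{1+\tfrac14\big(\sqrt{\kappa^2-1}-1\big)_+^2}.$$
*These conclusions also hold if $f^*$ is known and $f$ has no stationary point other than $x_*$.*

*Proof.* The lower bound is Theorem 3.1. For the upper bound, take $\sigma=1/(20n\kappa)$ in Theorem 4.2. By (4), $b(\kappa+1/n)^n\le\sqrt e\,b(\kappa)^n$. Stop the method after three times the bound on its expected number of calls, and apply Markov's inequality. For the limit when $\kappa\le\sqrt2$, note that $\mathcal N\ge1$. ∎

**Remark 4.4.** Since $\ln b(\kappa)\sim(\kappa-\sqrt2)^2/4$ as $\kappa\downarrow\sqrt2$, the corollary also gives the width of the transition. Fix $\alpha R/\varepsilon$, assume (16), and let $\kappa=\kappa_n$ vary with the dimension. Then $\mathcal N$ is bounded by a polynomial in $n$ if and only if
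$$\kappa_n\le\sqrt2+O\big(\sqrt{\ln n/n}\big).$$

## 5. Conclusion

The dimension-free linear rate for quasiconvex functions with a sharp minimum survives small additive errors when $\kappa<\sqrt2$, provided the method is randomized. When $\kappa>\sqrt2$, no method retains it, however small the errors are. For polynomially small errors and large $n$, the optimal number of oracle calls in this range is $b(\kappa)^n\ln(MR/\varepsilon)$, up to a factor polynomial in $n$ and $\kappa$.

The lower bound also applies to the wider setting of [4], which allows constraints and several minimizers. The upper bounds are proved only for unconstrained problems with a unique minimizer. We have not optimized the polynomial factors or bounded the arithmetic cost of Algorithm 2. At $\kappa=\sqrt2$ our upper bound is polynomial in $n$, and we do not know whether a dimension-free bound is possible there.
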